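# Sequential Design of Computer Experiments for the Exact Recovery of a Monte Carlo Quantile under a Smooth Matérn Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential strategies for estimating a quantile of $f(X)$ often aim at the empirical quantile of $f$ on a grid of $m$ simulated inputs. This target is one of the values of $f$, and we ask how many noise-free evaluations are needed to find it exactly. We assume that $f$ is a sample of a Gaussian process with a known Matérn covariance of smoothness $\nu>1$ in dimension $d\ge2$, and that the grid is drawn independently from a continuous positive density on a box. With $\gamma=(d-1)/(d-1+\nu)$, the answer as $m\to\infty$ is $\Lambda\,(m\sqrt{2\gamma\ln m})^{\gamma}$, where $\Lambda$ is a constant times an explicit integral over the level set of the quantile. A three-stage strategy attains this number. With any fixed fraction fewer evaluations, the probability of success of every strategy tends to zero, even if it may evaluate $f$ off the grid. We also show that the GPQE strategy needs polynomially more evaluations to close its confidence interval, whereas a two-sided variant loses at most a logarithmic factor.

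**Keywords:** Gaussian process, order statistic, sequential design, query complexity

## 1 Introduction

In numerical dosimetry, the power absorbed by a fetus is computed by a code $f$ that needs hours for one exposure configuration. The configuration $X$ is random, and the level of exposure is summarized by a quantile of $f(X)$. Jala et al. (2014) model $f$ as a Gaussian process and draw a grid $A$ of $m$ configurations. They enclose the empirical quantile $\tilde q$ of $f$ on $A$ between the quantiles of a lower and an upper confidence bound. Their GPQE strategy evaluates $f$ on $A$ in order to narrow this interval, and their GPQE+ strategy may also leave $A$.

Unlike the quantile of $f(X)$, the number $\tilde q$ is the value of $f$ at a grid point. The interval can therefore shrink to a single point, and it may do so long before the grid is exhausted. The user then holds exactly the result of a Monte Carlo study of size $m$, together with a configuration that realizes it. What is the smallest number of evaluations that achieves this? We have not found this question in the literature.

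Correcting a surrogate on the doubtful points of a Monte Carlo sample is common practice for failure probabilities; see Li and Xiu (2010), Echard et al. (2011) and Booth and Renganathan (2024). Labopin-Richard and Picheny (2016) give further criteria for quantiles. Optimality results concern approximation: Bachoc et al. (2021) treat level sets of Hölder functions, and Gu and Rey (2024) obtain the optimal error $T^{-1/(d-1)}$ after $T$ evaluations for quantiles of Lipschitz functions. That error reaches the spacing $1/m$ of the order statistics only when $T$ is of order $m^{d-1}$.

Exact selection has been studied when each item lies in a known interval and an evaluation reveals that item alone; see Kahan (1991), Feder et al. (2003) and Oettershagen (2026). In such a model, Sui and Tang (2026) compare strategies with the cheapest certificate chosen in hindsight, and show that it cannot be matched in the worst case. For dependent values, the closest result known to us is that of Odlyzko (1995), who found the asymptotic number of probes needed to determine the maximum of a simple random walk.

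Here we answer the question, including the leading constant, for Matérn priors with $\nu>1$ and independent grids in dimension $d\ge2$. We define the certificate that a user who knew $f$ would choose, and we compute its asymptotic size. We then prove that a sequential strategy matches this size and that none beats it. The first stage of our strategy is a bisection in the spirit of Bachoc et al. (2021). The computation of the size adapts the proof of Zador's theorem in quantization (Graf and Luschgy, 2000), with the help of a form of the screening effect (Stein, 2011).

Section 2 presents the strategies and states the results. Section 3 specializes them to the models used for fetus exposure. The proofs follow the references.

## 2 Description of the methods

The following assumptions hold throughout. We fix $d\ge2$, $\nu>1$ and $\alpha\in(0,1)$. The input $X$ has a continuous positive density $p$ on a closed box $D\subset\mathbb R^d$. The function $f$ is a centered Gaussian process on $\mathbb R^d$ with the Matérn covariance of smoothness $\nu$, unit variance and unit length scales. Other known length scales reduce to this case by rescaling the axes. The paths of $f$ are almost surely $C^1$.

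The grid $A$ consists of $m$ independent copies of $X$, independent of $f$. We write $q_\alpha$ for the $\alpha$-quantile of $f(X)$ given $f$, and $\tilde q$ for the $k$th smallest value of $f$ on $A$, where $k=\lfloor\alpha m\rfloor+1$. We set
$$\Delta(x)=|f(x)-\tilde q| .$$

A *strategy* knows $A$ and may be randomized. It evaluates $f$ at sequentially chosen points of $\mathbb R^d$, stops after $T$ evaluations and returns a number $\hat q$. Given its observations, $f$ is Gaussian with the usual kriging mean and covariance. We denote by $\sigma_S(x)$ the kriging standard deviation for a finite design $S$. Limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one.

The scales of the problem are
$$\gamma=\frac{d-1}{d-1+\nu},\qquad b=\sqrt{2\gamma\ln m},\qquad h=(mb)^{-1/(d-1+\nu)},$$
$$n=h^{1-d}=(mb)^\gamma,\qquad w=bh^\nu=n/m .$$
They can be read as follows. A design of mesh $h$ along the level set has about $n$ points and gives confidence bounds of width about $w$. About $mw=n$ grid points then remain in doubt. The multiplier $b\sim\sqrt{2\ln n}$ is what it takes to put $n$ points on the correct side simultaneously.

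### 2.1 Certificates

For $\theta>0$, a finite set $S$ is a *$\theta$-certificate* if
$$\theta\, b\,\sigma_S(x)\le\Delta(x)\quad\text{for all }x\in A .$$
Let $N(\theta)$ be the smallest size of a $\theta$-certificate in $\mathbb R^d$, and let $N^A(\theta)$ be the smallest size of one contained in $A$.

To describe these sizes, put $s=\nu+d/2$. The reproducing kernel Hilbert space of $f$ is the Sobolev space $H^s(\mathbb R^d)$. Its norm and the homogeneous part of that norm are
$$\|g\|^2=c_{d,\nu}\int(2\nu+|\omega|^2)^s|\hat g|^2,\qquad [g]^2=c_{d,\nu}\int|\omega|^{2s}|\hat g|^2 .$$
Recall that $\sigma_S(x)=\sup\{g(x):g|_S=0,\ \|g\|\le1\}$. Define $\sigma^\circ_S(x)\in[\sigma_S(x),\infty]$ in the same way with $[g]$ in place of $\|g\|$. It is invariant under rigid motions and satisfies $\sigma^\circ_{aS}(ax)=a^\nu\sigma^\circ_S(x)$.

Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^{d-1}\times(0,\infty)$. For an integer $R\ge1$, let $Z_R$ be the smallest size of a set $S\subset\mathbb R^d$ such that
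$$\sigma_S^\circ(y,0)\le u\quad\text{for all }(y,u)\in\Pi\text{ with }y\in[0,R)^{d-1}.$$
The constant $\kappa=\inf_R \mathbb E Z_R/R^{d-1}$ depends only on $d$ and $\nu$. Finally, let
$$\Gamma=\{x\in\operatorname{int}D: f(x)=q_\alpha,\ \nabla f(x)\ne0\},\qquad \Lambda=\kappa\int_\Gamma\Big(\frac{2p}{|\nabla f|}\Big)^{\gamma}d\mathcal H^{d-1},$$
where $\mathcal H^{d-1}$ is the surface measure. The smallest certificate is governed by $\Lambda$, whether or not it is confined to the grid.

**Proposition 1.** *Almost surely $0<\Lambda<\infty$. For every $\theta\in(0,2]$, both $N(\theta)/n$ and $N^A(\theta)/n$ converge in probability to $\theta^\gamma\Lambda$.*

### 2.2 A three-stage strategy

A certificate depends on the unknown $\Delta$. However, it is enough to know most of the values $\Delta(x)$ up to $o(w)$. Since $w/h^\nu\to\infty$, a design much coarser than $h$ provides this at negligible cost.

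The *cells* of generation $j$ are the $2^{jd}$ boxes of the dyadic subdivision of $D$. Their diameter is $r_j=2^{-j}\operatorname{diam}D$. A design $S$ *fills* a cell or a ball $Q$ of diameter $r$ if every point of $Q$ is within $\varepsilon_0r$ of $S\cap Q$. In that case $\sigma_S\le C_0r^\nu$ on $Q$; the constants $\varepsilon_0$ and $C_0$ come from Lemma 1 below.

The covering radius of $A$ in $D$ is $O_P((\ln m/m)^{1/d})=o_P(h)$. Hence, w.h.p., every cell of diameter at least $h/2$ can be filled with a bounded number of grid points. If this fails, the strategy evaluates all of $A$.

Let $J$ be the first generation with $r_J\le b^{1/(2\nu)}h$, and put $e_j=3C_0r_j^\nu\sqrt{\ln m}$ and $\epsilon=b^{-1/8}$.

> **Algorithm 1**
>
> **Stage 1.** Set $W_{-1}=A$ and $k_{-1}=k$. For $j=0,\dots,J$:
> - Fill each cell of generation $j$ that meets $W_{j-1}$ with a bounded number of grid points, and evaluate $f$ there.
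> - Compute the posterior mean $\mu$ and its $k_{j-1}$th smallest value $q_j$ on $W_{j-1}$.
> - Set $W_j=\{x\in W_{j-1}:|\mu(x)-q_j|\le3e_j\}$. Obtain $k_j$ from $k_{j-1}$ by subtracting the number of removed points with $\mu(x)<q_j$.
>
> Call the resulting design $S_1$ and its posterior mean $\mu_1$, and put $W=W_J$.
>
> **Stage 2.** Let $q'$ be the $k_J$th smallest value of $\mu_1$ on $W$. Evaluate $f$ on a smallest set $S_2\subset A$ such that
> $$(1+2\epsilon)\,b\,\sigma_{S_2}(x)\le|\mu_1(x)-q'|\quad\text{for all }x\in W .$$
>
> **Stage 3.** With the updated posterior mean $\mu_2$ and standard deviation $\sigma_2$, form the intervals $I(x)=[\mu_2(x)\pm(1+\epsilon)b\sigma_2(x)]$ for $x\in W$. Let $q^L$ and $q^U$ be the $k_J$th smallest lower and upper endpoints.
> - Evaluate $f$ at every $x\in W$ such that $I(x)$ meets $[q^L,q^U]$.
> - Among these values, return the one of rank $k_J-\#\{x\in W:\max I(x)<q^L\}$.

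To first order, this strategy spends no more than a user who knew $f$ in advance would spend on a $1$-certificate.

**Proposition 2.** *Algorithm 1 returns $\tilde q$ w.h.p., and its number of evaluations satisfies $T/n\to\Lambda$ in probability.*

### 2.3 Arbitrary strategies

A strategy is not obliged to certify anything, and it might hope that its classification errors cancel. The next result shows that this does not help.

**Proposition 3.** *For every $\varepsilon\in(0,1)$ and every sequence of strategies,*
$$\mathbb P\big(\hat q=\tilde q,\ T\le(1-\varepsilon)\Lambda n\big)\to0 .$$

Propositions 2 and 3 determine the optimal performance for a fixed budget. If $t>0$ is a continuity point of the law of $\Lambda$, the largest probability of returning $\tilde q$ with at most $tn$ evaluations converges to $\mathbb P(\Lambda<t)$. They also show that leaving the grid, as GPQE+ does, brings no first-order saving for exact recovery.

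### 2.4 The GPQE strategy and a two-sided variant

After $t$ evaluations, Jala et al. (2014) use the bounds of Srinivas et al. (2012):
$$\mu_t^U=\mu_t+\sqrt{\beta_t}\,\sigma_t,\qquad \mu_t^L=\mu_t-\sqrt{\beta_t}\,\sigma_t,\qquad \beta_t=2\ln\frac{\pi^2t^2m}{6\delta}.$$
We take $\delta=1/m$. Let $q_t^U$ and $q_t^L$ be the $k$th smallest values of these bounds on $A$. As in the proofs of Jala et al. (2014), let
$$U_t=\{x\in A:\mu^U_t(x)\ge q^L_t\},\qquad L_t=\{x\in A:\mu^L_t(x)\le q_t^U\}.$$

GPQE starts from a fixed number of grid points and then repeatedly evaluates $f$ at a maximizer of $\sigma_t$ on $U_t$. Its *two-sided variant* maximizes $\sigma_t$ on $U_t\cap L_t$, much as Gotovos et al. (2013) do for level sets. The *closing time* is the first $t$ with $q_t^L=q_t^U$. With probability at least $1-1/m$, this common value is $\tilde q$. The choice between the two rules changes the exponent.

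**Proposition 4.** *The closing time of the two-sided variant is $O_P(n\ln m)$. The closing time of GPQE exceeds $n^{d/(d-1)}(\ln m)^{-3}$ w.h.p.*

## 3 Application to the dosimetry models

The two exposure models of Jala et al. (2014) have $d=2$ and $d=4$, and the Matérn priors fitted to them have $\nu=3/2$ and $\nu=5/2$. For an independent grid, our results give the following exponents of $m$.

| $d$ | $\nu$ | Optimal strategy and two-sided variant | GPQE, lower bound |
|---|---|---|---|
| 2 | 3/2 | 2/5 | 4/5 |
| 2 | 5/2 | 2/7 | 4/7 |
| 4 | 3/2 | 2/3 | 8/9 |
| 4 | 5/2 | 6/11 | 8/11 |

These are asymptotic statements under the prior; we have run no numerical experiments. Our proofs do not cover Latin hypercube grids, estimated length scales or the squared exponential covariance.

## 4 Conclusion

For a known Matérn prior with $\nu>1$ and $d\ge2$, the empirical quantile on an independent grid can be recovered exactly with $(\Lambda+o_P(1))(m\sqrt{2\gamma\ln m})^\gamma$ evaluations, and with no fewer to first order. The logarithm that enters confidence bounds through a union bound is thus a real cost of the problem.

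The constant $\kappa$ is characterized but not computed. Stage 2 solves a combinatorial problem whose computing time we do not count. In practice, the simplest lesson is to run GPQE on $U_t\cap L_t$ rather than on $U_t$.

## 5 Supplementary material

Propositions 1 to 4 are proved after the references.

---

## Supplementary material: Proofs

Unless stated otherwise, the positive constants $c$ and $C$ depend only on $d,\nu,\alpha,D,p$, and subscripts indicate further dependence. We take $m$ large. Probability spaces are completed, so that $N(\theta)$ and $Z_R$, which are defined by projections of Borel sets, are measurable.

Write $s=j_0+\vartheta$ with $j_0$ an integer and $0\le\vartheta<1$. Up to a constant factor, $[g]^2$ equals $\int|\nabla^{j_0}g|^2$ if $\vartheta=0$, and otherwise equals
$$\iint\frac{|\nabla^{j_0}g(y)-\nabla^{j_0}g(z)|^2}{|y-z|^{d+2\vartheta}}\,dy\,dz .$$
Let $[g]_Q$ be the same quantity with the integrals restricted to $Q$. Then $\sum_i[g]^2_{Q_i}\le C[g]^2$ for sets $Q_i$ with bounded overlap. Fix a smooth function $\varphi$ with $0\le\varphi\le1$ and $\varphi(0)=1$, compactly supported in the open unit ball.

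Our first lemma collects facts on kriging variances. Parts (i) and (ii) are classical; see Narcowich et al. (2005) for (i).

**Lemma 1.**

*(i) There are $\varepsilon_0$ and $C_0$ with the following property. If $S$ fills a cell or ball $Q$ of diameter $r$ and $g|_S=0$, then on the concentric double $2Q$,*
$$|g|+r|\nabla g|\le C_0r^\nu[g]_{2Q}.$$
*In particular, on $2Q$ the functions $\sigma_S$ and $\sigma_S^\circ$ are at most $C_0r^\nu$ and are $C_0r^{\nu-1}$-Lipschitz.*

*(ii) There is $c_1\in(0,1]$ such that, for $\rho\le1$ and $2\rho$-separated points $x_i$, the bumps $\psi_i=c_1\rho^\nu\varphi((\cdot-x_i)/\rho)$ satisfy $\|\sum t_i\psi_i\|^2\le\sum t_i^2$. In particular, $\sigma_S(x)\ge c_1\min(1,\operatorname{dist}(x,S))^\nu$.*

*(iii) For every $\varepsilon>0$ there is $\delta\in(0,\varepsilon_0]$ such that, if $r\le1$ and $S\cap B(x,2r)$ is $\delta r$-dense in $B(x,2r)$, then*
$$\sigma^\circ_{S\cap B(x,2r)}(x)\le(1+\varepsilon)\sigma_S(x).$$

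*(iv) If $z_1,\dots,z_N$ lie in a set of diameter at most $r\le1$ and $\sigma_{\{z_1,\dots,z_{i-1}\}}(z_i)\ge r^\nu$ for all $i$, then $N\le C\ln(2/r)$.*

**Proof of Lemma 1.** (i) By scaling, take $r=1$. A function with $[g]_{2Q}=0$ is a polynomial, and $s>1+d/2$. Sobolev's embedding and Rellich's theorem therefore give
$$\|g\|_{C^1(2Q)}\le C\|g\|_{H^s(2Q)}\le C'\big([g]_{2Q}+\sup_Q|g|\big).$$
Since $\sup_Q|g|\le\varepsilon_0\|g\|_{C^1(2Q)}$, the last term is absorbed for small $\varepsilon_0$.

(ii) The supports are disjoint. For every integer $l\ge0$, the squared $H^l$ norm of the sum is thus at most $C_lc_1^2\rho^{2s-2l}\sum t_i^2$. Interpolate between $l=0$ and $l=\lceil s\rceil$.

(iii) Let $g$ vanish on $S\cap B(x,2r)$, with $[g]\le1$. The function $g_1=\varphi((\cdot-x)/r)\,g$ vanishes on $S$ and equals $g(x)$ at $x$. It suffices to prove that $\|g_1\|\le1+\varepsilon$.

Put $g_r(y)=r^{-\nu}g(x+ry)$, so that $[g_r]\le1$. Since $(2\nu r^2+|\omega|^2)^s\le(1+\varepsilon)|\omega|^{2s}+C_\varepsilon$, we have
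$$\|g_1\|^2\le(1+\varepsilon)[\varphi g_r]^2+C_\varepsilon\|\varphi g_r\|^2_{L^2}.$$
By the proof of (i), $g_r$ is bounded in $H^s(B(0,2))$ and $|g_r|\le C\delta$ on this ball. By interpolation, its norm in $H^t(B(0,2))$ is $o(1)$ for each $t<s$, uniformly in $g$, as $\delta\to0$.

Let $G=\nabla^{j_0}g_r$. By Leibniz's rule, $\nabla^{j_0}(\varphi g_r)-\varphi G$ has $H^\vartheta$ norm at most $C\|g_r\|_{H^{s-1}(B(0,2))}=o(1)$. If $\vartheta=0$, we use $|\varphi G|\le|G|$. If $\vartheta>0$, we use, with $G_1=|G|\mathbf 1_{B(0,1)}$,
$$|\varphi G(y)-\varphi G(z)|\le|G(y)-G(z)|+|\varphi(y)-\varphi(z)|\,(G_1(y)+G_1(z)).$$
The last term contributes at most $C\|G_1\|_{L^2}=o(1)$ to the seminorm. In both cases $[\varphi g_r]\le1+o(1)$, which proves (iii).

(iv) The covariance matrix $K$ of the $f(z_i)$ has determinant at least $r^{2\nu N}$. By (i), conditioning on a bounded number $l$ of suitable points reduces all the variances to at most $r^{2\nu}/4$. Thus $K=K_1+K_2$, where both terms are positive semidefinite, $\operatorname{rank}K_1\le l$ and $\operatorname{tr}K_2\le Nr^{2\nu}/4$.

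The $l$ largest eigenvalues of $K$ are at most $N$, and the others sum to at most $\operatorname{tr}K_2$. For $N\ge2l$, this gives $\det K\le N^l(r^{2\nu}/2)^{N-l}$. Hence $2^{N-l}\le(Nr^{-2\nu})^l$, and the claim follows. ∎

The next lemma describes the slab $D(\delta)=\{x\in D:\Delta(x)\le\delta\}$. Its main difficulty is that the level $\tilde q$ depends on $f$. Let $\mathcal L$ be the measure $|\nabla f|^{-1}\mathcal H^{d-1}$ restricted to $\Gamma$, and let $x^*$ be the grid point at which $f=\tilde q$.

**Lemma 2.** *Let $\delta_m\to0$ be a deterministic positive sequence.*

*(i) Almost surely $0<\mathcal L(D)<\infty$. The Lebesgue measure on $D(\delta_m)$, divided by $2\delta_m$, converges weakly on $D$ to $\mathcal L$, in probability.*

*(ii) Let $(\rho_i,\eta_i)$ be deterministic pairs, possibly depending on $m$, where each $\rho_i$ is a cell diameter. The sum over $i$ of the number of cells of diameter $\rho_i$ meeting $D(\eta_i)$ is $O_P(\sum_i\rho_i^{-d}(\rho_i+\eta_i))$.*

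*(iii) Suppose $m\delta_m\to\infty$. The numbers of grid points with $0<f-\tilde q\le\delta_m$ and with $0<\tilde q-f\le\delta_m$, divided by $m\delta_m$, are bounded away from $0$ and $\infty$ in probability.*

*(iv) For $\tau\in(0,1)$, one can construct Poisson processes $\mathcal P^\pm$ on $D$ with intensities $(1\pm\tau)mp$, independent of $(f,\tilde q)$, such that w.h.p. $\mathcal P^-\subset A\subset\mathcal P^+\cup\{x^*\}$.*

**Proof of Lemma 2.** Let $F$ be the distribution function of $f(X)$ given $f$. Almost surely it is continuous, because $\mathbb P(f(x)=f(y))=0$ for $x\neq y$. It is also strictly increasing on the interval $f(D)$. Hence $F(\tilde q)$ is independent of $f$ and has a Beta density $\pi_m$, and $\tilde q\to q_\alpha$ in probability. For any measurable $G\ge0$,
$$\mathbb E\,G(f,\tilde q)=\int_D\mathbb E\big[G(f,f(y))\,\pi_m(F(f(y)))\big]\,p(y)\,dy. \tag{1}$$

*Good pairs.* A *tube* is the convex hull of a closed ball and a translate of it, called its first and second ends. Since $d\ge2$, there are almost surely three disjoint tubes in $\operatorname{int}D$, with rational parameters, such that $f<q_\alpha$ on their first ends and $f>q_\alpha$ on their second ends.

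Fix a finite family of triples of disjoint tubes and a number $M$. Call $(f,q)$ *good* if $|\nabla f|\le M$ on $D$ and, for some triple of the family, $f\le q-1/M$ on the first ends and $f\ge q+1/M$ on the second ends. By enlarging the family and $M$, we can make $(f,\tilde q)$ good with probability as close to one as desired, for all large $m$. In the rest of this proof, constants may depend on these choices.

For a good pair, the intermediate value theorem along the lines parallel to the axis of each tube $\mathcal T$ of the triple gives, for $0<t\le1/M$,
$$\operatorname{vol}(\mathcal T\cap\{q-t<f\le q\})\ge ct,\qquad\operatorname{vol}(\mathcal T\cap\{q<f\le q+t\})\ge ct. \tag{2}$$

*Removing the dependence of the level.* By a union bound, we may consider a single triple. Choose three smooth nonnegative functions with disjoint compact supports, each at least $1$ on one of the tubes. Given $x,y\in D$, one of them, say $\psi$, has a support avoiding both points.

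Write $f=\xi\psi+f^\perp$, where $\xi\sim\mathcal N(0,\|\psi\|^{-2})$ is independent of $f^\perp$. Then $f(x)$, $\nabla f(x)$ and $f(y)$ depend only on $f^\perp$. For fixed $f^\perp$, the quantity $\Phi(\xi)=F(f(y))$ is nonincreasing in $\xi$. If $(f,f(y))$ is good at $\xi$, then (2) gives $\Phi(\xi+t)\le\Phi(\xi)-ct$ for $t\le1/M$.

It follows that the good values of $\xi$ mapped by $\Phi$ into an interval of small length $l$ form a set of diameter at most $l/c$. The image of their Lebesgue measure under $\Phi$ thus has a bounded density. Since $\pi_m$ integrates to one,
$$\mathbb E\big[\mathbf 1_{\rm good}\,\pi_m(F(f(y)))\mid f^\perp\big]\le C .$$

The standard deviation of $f(x)-f(y)$ is at least $c|x-y|$. Given $f(x)$ and $\nabla f(x)$, that of $f(y)$ is at least $c|x-y|^\nu$, as a bump centered at $y$ shows. So (1) yields, for all $\delta>0$ and $0<\eta\le\infty$,
$$\mathbb P\big((f,\tilde q)\text{ good},\ \Delta(x)\le\delta,\ |\nabla f(x)|\le\eta\big)\le C\delta\int_D\min\Big(\frac1{|x-y|},\frac{\eta^d}{|x-y|^\nu}\Big)dy. \tag{3}$$
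Because $d\ge2$, the integral is bounded, and it tends to zero with $\eta$, uniformly in $x$.

*Conclusion.* By (3), $\mathbb E[\mathbf 1_{\rm good}\operatorname{vol}D(\delta)]\le C\delta$. On the good event, a cell of diameter $\rho$ meeting $D(\eta)$ lies in $D(\eta+M\rho)$. This proves (ii).

For a continuous function $\chi$ compactly supported in $\operatorname{int}D\cap\{\nabla f\ne0\}$, the map $t\mapsto\int_{f=t}\chi|\nabla f|^{-1}d\mathcal H^{d-1}$ is continuous. The coarea formula then gives the convergence in (i) against such test functions. By (3), the normalized slab measures have mass $O_P(1)$, so $\mathcal L(D)<\infty$. Also by (3), their mass on $\{|\nabla f|\le\eta\}\cup\{\operatorname{dist}(\cdot,\partial D)\le\eta\}$ tends to zero in probability as $\eta\to0$, uniformly in large $m$. Weak convergence follows, and (2) gives $\mathcal L(D)>0$.

Given $(f,\tilde q)$, the set $A\setminus\{x^*\}$ consists of $k-1$ independent points from $p$ conditioned on $\{f<\tilde q\}$, and $m-k$ from $p$ conditioned on $\{f>\tilde q\}$. Moreover, $F(\tilde q)\to\alpha$. The counts in (iii) are therefore binomial, with means of exact order $m\delta_m$ by (2) and (3). For (iv), extend the two samples to infinite sequences, and keep initial segments of Poisson lengths with means $(1\pm\tau)mF(\tilde q)$ and $(1\pm\tau)m(1-F(\tilde q))$. ∎

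Stage 1 is used in several proofs, so we analyze it separately. Note that $r_J\asymp b^{1/(2\nu)}h$ and $e_J\asymp\sqrt b\,w=o(h)$.

**Lemma 3.** *We have $|S_1|=o_P(n)$ and $|W|=O_P(\sqrt b\,n)$. Moreover, w.h.p.:*

- *$\tilde q$ is the $k_J$th smallest value of $f$ on $W$;*
- *$A\cap D(e_J)\subset W\subset D(5e_J)$;*
- *$\sigma_{S_1}\le C\sqrt b\,h^\nu$ on $W$, and $2b\sigma_{S_1}\le\Delta$ on $A\setminus W$.*

**Proof of Lemma 3.** At step $j$, the posterior standard deviation is at most $C_0r_j^\nu$ on $W_{j-1}$. By a union bound, $|f-\mu|\le e_j$ on $W_{j-1}$ for all $j$, except with probability at most $(J+1)m^{-7/2}$.

On this event, suppose that $\tilde q$ has rank $k_{j-1}$ in $W_{j-1}$. Then $|q_j-\tilde q|\le e_j$. Hence the kept points satisfy $\Delta\le5e_j$. The removed points lie on the predicted side of $\tilde q$ and satisfy $\Delta>e_j\ge2b\sigma_{S_1}$. The three listed statements follow by induction.

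Lemma 2(iii) bounds $|W|$. Since $\nu>1$, Lemma 2(ii) gives
$$|S_1|=O_P\Big(\sum_{j\le J}(r_j^{1-d}+b\,r_j^{\nu-d})\Big)=O_P(r_J^{1-d})=o_P(n).\qquad∎$$

**Proof of Proposition 1.** To bound $Z_R$ from above, fill a ball containing $[0,R]^{d-1}\times\{0\}$, and add the points $(y,0)$ whose $u$ is below the resulting bound on $\sigma^\circ$. This shows that $\mathbb EZ_R<\infty$. Conversely, by Lemma 1(ii), each $(y,u)\in\Pi$ with $u<c_1$ needs a design point within distance $1$ of $(y,0)$. Hence $\mathbb EZ_R\ge cR^{d-1}$, and $0<\kappa<\infty$.

Put $\lambda=2p/|\nabla f|$. Since $\lambda^\gamma\le C_f/|\nabla f|$, Lemma 2(i) gives $0<\Lambda<\infty$.

As $N(\theta)\le N^A(\theta)$, it remains to bound $N^A(\theta)$ from above and $N(\theta)$ from below. By passing to subsequences, we may assume that the convergences in Lemmas 2(i) and 3 hold almost surely, for the countably many sequences $\delta_m$ used below. We then fix $f$ and argue conditionally on $\tilde q$.

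*Step 1: patches.* A *$\tau$-patch* is a closed cube $P\subset\operatorname{int}D$, centered at some $x_P\in\Gamma$ and with its last axis along $\nabla f(x_P)$, on which
$$|\nabla f-\nabla f(x_P)|\le\tau|\nabla f(x_P)|\qquad\text{and}\qquad|p-p(x_P)|\le\tau p(x_P).$$
Let $\ell_P$ be its side and put $\lambda_P=\lambda(x_P)$. For small $\tau$, each level set with level near $q_\alpha$ meets $P$ in a graph of slope at most $2\tau$ over the whole base.

We have $\mathcal H^{d-1}(\Gamma)<\infty$, and each patch contains a part of $\Gamma$ of measure at least $\ell_P^{d-1}$. By Vitali's covering theorem (Falconer, 1985, Theorem 1.10), there are finitely many disjoint $\tau$-patches such that the closure $E$ of the rest of $D$ satisfies $\mathcal L(E)\le\tau$. Consequently,
$$\sum_P\lambda_P^\gamma\ell_P^{d-1}\to\int_\Gamma\lambda^\gamma\,d\mathcal H^{d-1}\qquad\text{as }\tau\to0. \tag{4}$$

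Fix $\theta_1>0$. In a patch, write $x=(x',x_d)$ in the axes of $P$, and let
$$a=h\,\big((1\pm C\tau)\theta_1\lambda_P\big)^{-1/(d-1+\nu)} .$$
Give $x$ the *mark*
$$(y,u)=\Big(\frac{x'}a,\ \frac{\Delta(x)}{\theta_1ba^\nu}\Big).$$
The map $x\mapsto(x',f(x))$ is injective on $P$, with Jacobian $\partial_df$. Counting both sides of the level, the marks of $\mathcal P^\pm$ therefore form a Poisson process of intensity
$$(1+O(\tau))\,m\lambda_P\,a^{d-1}\,\theta_1ba^\nu=(1+O(\tau))\,\theta_1\lambda_P\,(a/h)^{d-1+\nu}$$
for bounded $u$ and large $m$. The same expression is an upper bound for all $u$.

With the plus sign in $a$, the marks of $A\setminus\{x^*\}$ in $P$ are thus w.h.p. contained in a unit Poisson process. With the minus sign, they w.h.p. contain one on any bounded range of $u$.

Now divide all lengths by $a$, and tile the base by cubes of side $R'$, called *blocks*. Apart from $o(n)$ incomplete blocks, their number is
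$$(1+O(\tau))\,(\theta_1\lambda_P)^\gamma\,\ell_P^{d-1}\,n/R'^{\,d-1}. \tag{5}$$
Since $e_J=o(h)$, the points of $D(5e_J)\cap P$ above a block lie within $C\tau R'+o(1)$ of one horizontal hyperplane. We use this hyperplane as the level $x_d=0$ for that block.

*Step 2: upper bound.* Fix $\varepsilon>0$. We first make $Z_R$ robust to small displacements. Let $Z_R^\zeta$ be the smallest size of a set $S$ of rational points of $B(0,1/\zeta)$ such that
$$\sigma^\circ_{S'}(z)\le(1+\varepsilon)u$$
whenever $(y,u)\in\Pi$, $y\in[0,R)^{d-1}$, $u\ge\varepsilon$, $|z-(y,0)|\le\zeta$, and $S'$ comes within $\zeta$ of each point of $S$. By Lemma 1(i), $Z_R^\zeta$ is bounded by a deterministic constant for small $\zeta$. We claim that
$$\limsup_{\zeta\to0}Z_R^\zeta\le Z_R+C .$$

Indeed, take an optimal set $S^0$ for $Z_R$, and a ball containing $S^0$ and $[0,R]^{d-1}\times\{0\}$ in its interior. Add $C$ points that fill this ball even after small displacements. Then move all the points by at most $\zeta$ to make them rational.

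If $[g]\le1$ and $g$ vanishes on a corresponding $S'$, then Lemma 1(i) bounds $\nabla g$ on the ball, independently of $g$ and $\zeta$. So $g=O(\zeta)$ on $S^0$. Subtracting $O(\zeta)$ multiples of fixed bumps gives a function vanishing on $S^0$, with seminorm at most $1+O(\zeta)$. Hence $g(z)\le(1+O(\zeta))u+O(\zeta)$, which proves the claim.

Taking unions of designs shows that $\mathbb EZ_{iR}\le i^{d-1}\mathbb EZ_R$. We can therefore choose $R$ large, and then $\zeta$ small, so that $\mathbb EZ_R^\zeta\le(\kappa+\varepsilon)R^{d-1}$.

Apply Step 1 with $R'=R$, $\theta_1=(1+\varepsilon)\theta$, the plus sign, and $\tau$ small compared with $\zeta/R$. In each block, take a set attaining $Z_R^\zeta$ and move its points to the nearest grid points, which are at distance $o(a)$. Add the grid points with $u<\varepsilon$, and add $x^*$. The resulting design satisfies $\theta b\sigma_S\le\Delta$ on $W\cap P$. The costs of the blocks are bounded by independent, identically distributed variables of mean at most $(\kappa+2\varepsilon)R^{d-1}$.

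To handle $W\cap E$, fill the cells of diameter in $(h/2,h]$ that meet $E\cap D(5e_J)$, and add $A\cap E\cap D(2C_0w)$. This suffices by Lemma 1(i), since $\theta\le2$. The filled cells lie in $D(C_fh)$ and within $h$ of $E$. By Lemma 2(i) and (iv), the total cost is at most $C_f\mathcal L(E)n+o_P(n)$. Finally, $S_1$ handles $A\setminus W$ at cost $o_P(n)$, by Lemma 3.

The law of large numbers and (5) now give
$$\frac{N^A(\theta)}n\le(1+O(\tau))(\kappa+2\varepsilon)\,\theta_1^\gamma\sum_P\lambda_P^\gamma\ell_P^{d-1}+C_f\tau+o_P(1).$$
Let $\tau\to0$, use (4), and then let $\varepsilon\to0$.

*Step 3: lower bound.* Fix $\varepsilon\in(0,1)$, and take $\delta$ from Lemma 1(iii). Use Step 1 with $\theta_1=\theta/(1+2\varepsilon)$, the minus sign, and $R'=R+6\rho$, where $\rho\ge1$ and the integer $R$ are chosen below. The *core* of a block is the central cube of side $R$. Its *box* is the open set of points above the block with $|x_d|<3\rho$. The boxes of all complete blocks of all patches are disjoint.

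Each box has a net of at most $C_\delta(R'/\rho)^{d-1}$ points that is $\delta\rho$-dense in every ball of radius $2\rho$ inside the box. Choose $\rho$ so that this number is at most $\varepsilon R'^{\,d-1}$. Then choose $R$ so that $R^{d-1}\ge(1-\varepsilon)R'^{\,d-1}$.

Let $S$ be any $\theta$-certificate. For a given block, let $S^*$ be the union of the net and the part of $S$ in the box, in rescaled coordinates. By Lemma 1(i), $\sigma^\circ_{S^*}(y,0)\le u_0:=C_0(4\rho)^\nu$ for all $y$ in the core.

Consider a grid point $x$ with mark $(y,u)$, where $y$ is in the core and $\varepsilon\le u\le u_0$. Its rescaled position $z$ is within $C\tau R'+o(1)$ of $(y,0)$. Apply Lemma 1(iii) at radius $a\rho$ to the union of $S$ and the net. This gives
$$\sigma^\circ_{S^*}(z)\le(1+\varepsilon)a^{-\nu}\sigma_S(x)\le\frac{1+\varepsilon}{1+2\varepsilon}\,u .$$
For small $\tau$ and large $m$, the Lipschitz bound of Lemma 1(i) then gives $\sigma^\circ_{S^*}(y,0)\le u$.

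Take the unit Poisson process contained in the marks with $u\le u_0$, and extend it independently above $u_0$. After we add $(y,0)$ for each of its points over the core with $u<\varepsilon$, the set $S^*$ is admissible in the definition of $Z_R$. So the number of points of $S$ in the box is at least
$$Z_R-\varepsilon R'^{\,d-1}-\#\{\text{Poisson points over the core with }u<\varepsilon\}.$$
These lower bounds do not depend on $S$. They are independent and identically distributed over the blocks of a patch, with mean at least $((1-\varepsilon)\kappa-2\varepsilon)R'^{\,d-1}$. Sum them using (5) and (4), and let $\tau\to0$ and then $\varepsilon\to0$. We obtain $N(\theta)/n\ge\theta^\gamma\Lambda-o_P(1)$. ∎

**Proof of Proposition 2.** We work on the event of Lemma 3.

*Correctness.* Given the data at the end of Stage 2, the probability that $f(x)\notin I(x)$ for some $x\in W$ is at most
$$|W|e^{-(1+\epsilon)^2b^2/2}=O_P(b^{1/2+\gamma}e^{-\epsilon b^2})=o_P(1).$$
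If all the intervals are valid, then $\tilde q\in[q^L,q^U]$. The points left out in Stage 3 then lie on the predicted side of $\tilde q$, and the output is $\tilde q$.

*Typical points.* Call $x\in W$ *typical* if $|f(x)-\mu_i(x)|\le\epsilon^2w$ for $i=1,2$. Both posterior standard deviations are at most $Cw/\sqrt b$ on $W$. The number of atypical points is therefore $O_P(\sqrt b\,ne^{-c\sqrt b})=o_P(\epsilon^2n)$.

By Lemma 2(iii), each of the two halves of $D(\epsilon^2w)$ contains a number of grid points of exact order $\epsilon^2n$, and these points belong to $W$. Hence, w.h.p.,
$$\begin{aligned}&\text{at least }k_J\text{ typical points have }f\le\tilde q+\epsilon^2w,\\&\text{at least }|W|-k_J+1\text{ typical points have }f\ge\tilde q-\epsilon^2w.\end{aligned}\tag{6}$$
It follows that $|q'-\tilde q|\le2\epsilon^2w$. So for typical $x$,
$$\big|\,|\mu_1(x)-q'|-\Delta(x)\big|\le3\epsilon^2w. \tag{7}$$

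*Cost of Stage 2.* Fix $\theta\in(1,2]$. Take a smallest $\theta$-certificate in $A$, and add the atypical points and $A\cap D(\epsilon w)$. At every other point of $W$, (7) gives $|\mu_1-q'|\ge(1-3\epsilon)\Delta$. For large $m$ we have $\theta(1-3\epsilon)\ge1+2\epsilon$, so this set is admissible in Stage 2. Hence $|S_2|\le N^A(\theta)+o_P(n)$.

*Cost of Stage 3.* We have $(1+\epsilon)/(1+2\epsilon)\le1-\epsilon/3$. By the definition of $S_2$ and (7), the interval $I(x)$ of a typical point lies within
$$(1-\epsilon/3)\Delta(x)+4\epsilon^2w$$
of $f(x)$. Together with (6), this shows that $q^L$ and $q^U$ are within $6\epsilon^2w$ of $\tilde q$. A typical point evaluated in Stage 3 thus satisfies $\epsilon\Delta(x)/3\le10\epsilon^2w$, that is, $x\in D(30\epsilon w)$. So Stage 3 costs $o_P(n)$.

Letting $\theta\downarrow1$ in Proposition 1 gives $T/n\le\Lambda+o_P(1)$. The reverse inequality follows from Proposition 3, whose proof does not use the present one. ∎

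**Proof of Proposition 3.** Since $\Lambda n<m$ w.h.p., we may assume that $T\le m$. After the strategy has returned $\hat q$, we also run Stage 1, using only the evaluations of that stage to make its decisions. We discard the event on which its cells cannot be filled.

Let $\mathcal F$ contain the grid, the randomization and all the observations. Let $S$ be the whole design, and let $\mu$ and $\sigma$ be the posterior mean and standard deviation. Then $|S|\le T+o_P(n)$.

Fix $\theta<\theta'<1$ with $\theta^\gamma>1-\varepsilon$, and define
$$V=\{x\in W:\ \sigma(x)\ge h^\nu/b,\ \ |\mu(x)-\hat q|\le\theta'b\,\sigma(x)\}.$$
Let $V_0$ be a maximal $r_J$-separated subset of $V$, chosen in an $\mathcal F$-measurable way.

*Step 1: a cheap success forces $V_0$ to be large.* Suppose that $\hat q=\tilde q$ and that the event of Lemma 3 holds. Add the following points to $S$:

- the grid points in $D(h^\nu)$, whose number is $O_P(n/b)$;
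- the points of $W$ with $|f-\mu|>(\theta'-\theta)b\sigma$, whose conditional expected number is at most $|W|e^{-(\theta'-\theta)^2b^2/2}=o_P(n)$;
- for each $x\in V_0$, a net of at most $b^C$ points that reduces the kriging standard deviation to at most $h^\nu/b$ on $B(x,r_J)$, which exists by Lemma 1(i).

The result is a $\theta$-certificate. Indeed, a grid point with $\theta b\sigma(x)>\Delta(x)$ belongs to $W$, by Lemma 3. If it is in neither of the first two sets, then it belongs to $V$ and has $\Delta(x)>h^\nu$, so one of the nets handles it. Consequently,
$$N(\theta)\le T+o_P(n)+b^C|V_0| .$$

By Proposition 1, outside an event of vanishing probability, $\hat q=\tilde q$ and $T\le(1-\varepsilon)\Lambda n$ imply
$$|V_0|\ge nb^{-C-1}. \tag{8}$$
The event (8) is $\mathcal F$-measurable. It remains to show that $\mathbb P(\tilde q=\hat q\mid\mathcal F)\to0$ uniformly on it. From now on, all probabilities are conditional on $\mathcal F$.

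*Step 2: extracting independent bumps.* Put $\rho=h/b^2$. Each $x\in V_0$ lies in a filled cell $Q$ of diameter $r_J$, and $B(x,\rho)\subset2Q$. If this ball met $S$, Lemma 1(i) would give $\sigma(x)\le C_0r_J^{\nu-1}\rho<h^\nu/b$, contrary to the definition of $V$.

So the bumps $\psi_x$ of radius $\rho$ from Lemma 1(ii) vanish on $S$. Their supports are disjoint, and their height $\eta=c_1\rho^\nu$ satisfies
$$b^{-C}\le\eta/\sigma(x)\le1/b .$$

The posterior covariance is the reproducing kernel of $\{g:g|_S=0\}$. By duality, Lemma 1(ii) gives $\sum_x\langle g,\psi_x\rangle^2\le\|g\|^2$. Subtracting $\sum_x\psi_x\otimes\psi_x$ from this kernel therefore leaves a covariance. On $A$ we may thus write
$$f=Y+\sum_{x\in V_0}\xi_x\psi_x,$$
where the $\xi_x$ are independent standard normal variables, and $Y$ is an independent Gaussian vector with mean $\mu$. For $x\in V_0$, the variance of $Y(x)$ lies between $(1-b^{-2})\sigma(x)^2$ and $\sigma(x)^2$.

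*Step 3: many values $Y(x)$ fall close to $\hat q$.* Each cell of generation $J$ contains a bounded number of points of $V_0$, and the doubled cells have bounded overlap. For $g|_S=0$, Lemma 1(i) gives
$$\sum_{x\in V_0}g(x)^2\le Cr_J^{2\nu}\|g\|^2\le Cb\,h^{2\nu}\|g\|^2 .$$
The covariance matrix of $(Y(x))_{x\in V_0}$ therefore has operator norm at most $Cbh^{2\nu}$, and its correlation matrix has operator norm at most $Cb^3$.

Each row of the correlation matrix then has at most $Cb^{12}$ entries larger than $b^{-3}$ in absolute value. By (8) and a greedy selection, there is $V_1\subset V_0$ with $|V_1|\ge m^{\gamma-o(1)}$ on which all correlations are at most $b^{-3}$ in absolute value.

For $x\in V_1$, let $E_x=\{|Y(x)-\hat q|\le\eta\}$. After standardizing $Y(x)$, this event corresponds to an interval of length at least $b^{-C}$ contained in $[-\theta'b-2,\theta'b+2]\subset[-b,b]$. Hence
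$$\mathbb P(E_x)\ge m^{-\gamma\theta'^2-o(1)} .$$
On $[-b,b]^2$, a standard bivariate normal density with correlation at most $b^{-3}$ in absolute value is at most $1+C/b$ times the product of its marginals. The number $\Xi$ of events $E_x$ that occur therefore satisfies
$$\mathbb E\,\Xi\ge m^{\gamma(1-\theta'^2)-o(1)},\qquad\operatorname{Var}\Xi\le\mathbb E\,\Xi+\frac Cb(\mathbb E\,\Xi)^2 .$$
By Chebyshev's inequality, $\Xi\ge b$ with probability $1-o(1)$.

*Step 4: the rank of $\hat q$ is spread out.* Given $Y$,
$$\#\{z\in A:f(z)\le\hat q\}=\text{constant}+\sum_{x\in V_0}n_x(\xi_x),$$
where $n_x$ counts the points in the support of $\psi_x$. Each $n_x$ is nonincreasing, because $\psi_x\ge0$. On $E_x$ we have $n_x(-2)>n_x(2)$, so no value of $n_x(\xi_x)$ has probability above $1-\mathbb P(\xi_x>2)$.

For independent integer-valued variables $Y_i$, the Kolmogorov–Rogozin inequality (Rogozin, 1961) states that
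$$\sup_l\mathbb P\Big(\sum_iY_i=l\Big)\le C\Big(\sum_i\big(1-\sup_l\mathbb P(Y_i=l)\big)\Big)^{-1/2}.$$
Given $Y$, the count thus equals $k$ with probability at most $C/\sqrt\Xi$. The values of $f$ on $A$ are almost surely distinct, so $\hat q=\tilde q$ requires the count to equal $k$. This completes the proof. ∎

**Proof of Proposition 4.** For $t\le m$ we have $\beta_t\asymp b^2$. Apply the union bound of Srinivas et al. (2012, Lemma 5.1) with $m^{-1/2}$ in place of $\delta$, which lowers $\beta_t$ by $\ln m$. It shows that, w.h.p.,
$$|f-\mu_t|\le(\sqrt{\beta_t}-cb)\,\sigma_t\quad\text{on }A,\text{ for all }t\le m. \tag{9}$$
We work on this event, on which $q_t^L\le\tilde q\le q_t^U$.

At least $k$ grid points have $\mu_t^L\le q_t^L$, and at least $m-k+1$ have $\mu^U_t\ge q_t^U$. Some point has both properties, and it belongs to $U_t\cap L_t$. For either rule, therefore,
$$q_t^U-q_t^L\le2\sqrt{\beta_t}\,\sigma_t(x_{t+1}).$$
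In particular, the points selected before closing are distinct, and closing occurs by time $m$.

*The two-sided variant.* The confidence interval at $x_{t+1}$ meets $[q^L_t,q_t^U]$. Hence
$$\Delta(x_{t+1})\le4\sqrt{\beta_t}\,\sigma_t(x_{t+1})\le Cb\,\sigma_t(x_{t+1}).$$
The selected points with $\sigma_t(x_{t+1})\le h^\nu$ thus lie in $D(Cw)$, and there are $O_P(n)$ of them.

For $r=2^ih<1$, the selected points with $r^\nu<\sigma_t(x_{t+1})\le(2r)^\nu$ lie in $D(Cbr^\nu)$. Consider the first generation of cells with diameter at most $r$. By Lemma 1(iv), each of these cells contains at most $C\ln m$ such points. Lemma 2(ii) bounds the total over all $r$ by
$$O_P\Big(\ln m\sum_r(r^{1-d}+br^{\nu-d})\Big)=O_P(n\ln m).$$

*GPQE.* Put $r=h(\ln m)^{3/d}$, so that $r^{-d}=n^{d/(d-1)}(\ln m)^{-3}$. Suppose that the interval closes at a time $T\le r^{-d}$, with design $S$. We shall count the points of $S$ near the level set in two ways.

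Exactly $k$ grid points have $f\le\tilde q$, and at least $k$ have $\mu^U_T\le\tilde q$. Since $f\le\mu_T^U$, these two sets coincide. Likewise, $f\ge\tilde q$ implies $\mu_T^L\ge\tilde q$. By (9), $\Delta\ge cb\sigma_S$ on $A$.

By Lemma 1(ii), every point of $A\cap D(w)$ is then within $Ch$ of $S$. Take one patch from the proof of Proposition 1, with $\theta_1=R'=1$ and the minus sign. W.h.p., a positive proportion of its blocks carry a point of $A\cap D(w)$. A design point is within $Ch$ of such points for only $C_f$ blocks. Hence $S$ has at least $c_fn$ points in $D(C_fh)$.

On the other hand, w.h.p. the set $\{f>\tilde q\}$ contains a ball of radius $c_f$ in $D$, and all the grid points in this ball belong to every $U_t$. For $t\le r^{-d}$, the ball contains a smaller ball of radius $c_fr$ that is free of design points. There is a grid point within $o(h)$ of its center. By Lemma 1(ii), every selected point therefore satisfies $\sigma_t(x_{t+1})\ge(c_fr)^\nu$.

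By Lemma 1(iv), a cell of diameter at most $c_fr$ contains at most $C\ln m$ selected points. Restrict to an event of probability close to one on which the constants depending on $f$ are bounded away from $0$ and $\infty$. Lemma 2(ii) then shows that the number of points of $S$ in $D(C_fh)$ is
$$O_P(r^{1-d}\ln m)=O_P\big(n(\ln m)^{1-3(d-1)/d}\big)=o_P(n).$$
This contradicts the previous count, so $\mathbb P(T\le r^{-d})\to0$. ∎
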